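# The Computational Limit of Dimension Reduction for Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank constraint lowers the number of parameters in a multinomial logistic regression with $p$ predictors and $q$ classes from $pq$ to about $r(p+q)$. In linear regression, one singular value decomposition realizes this saving for every design. We show that in the multinomial model the saving is statistically available but, under average-case hardness assumptions, computationally out of reach. The rank-constrained maximum likelihood estimator has risk of order at most $r(p+q)/n$, up to a logarithm, for every design. Suppose, however, that planted four-variable equations over some matrix group are hard to detect below the spectral threshold. Then, for large samples or large logits, the best worst-case risk attainable in polynomial time is $\min\{1,pq/n\}$ up to subpolynomial factors. This is the risk obtained by ignoring the rank. The model is correctly specified, its rank is polylogarithmic, and the estimator may return arbitrary probabilities. The standard sparse learning parity with noise assumption gives a smaller polynomial gap. The proofs use a betting scheme that turns hidden ties between classes into prescribed log-odds.

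**Keywords:** computational lower bounds • high-dimensional data • multinomial logistic regression • reduced-rank regression

## 1. Introduction

Multinomial logistic regression is the standard model for a categorical response, and it is now fitted with thousands of classes and predictors. A common way to control its $pq$ coefficients is to restrict their rank (Yee and Hastie 2003). Wen et al. (2023) combined a rank bound $r$ with a bound $s$ on the number of active predictors. They proved squared error bounds of order $rqs\log(pq)/n$ for the global optimum and $r^2qs\log(pq)/n$ for the output of their algorithm.

Both bounds contain the product $qs$, which is the parameter count after variable selection alone. The purpose of dimension reduction is to replace this product by $r(q+s)$. In the linear model with known support, an efficient estimator does so for every design (Bunea et al. 2011).

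This paper asks whether any efficient estimator can do the same for a multiclass response. Under the assumptions stated in Section 3.1, none can, even if it is told the active predictors.

### 1.1. Main Contributions

First, we determine the polynomial-time risk of the reduced-rank model for large samples or large logits. Exhaustive search attains $r(p+q)/n$ up to a logarithm (Theorem 1). Under a hardness assumption on four-variable equations, efficient estimators cannot improve polynomially on $pq/n$ (Theorem 2). The gap is quadratic when $p=q$, and an unconstrained fit shows that it cannot be larger. The same gap holds for noiseless classification (Corollary 2).

Second, we obtain a polynomial gap from sparse learning parity with noise (LPN), an assumption in regular use in cryptography (Theorem 3).

Last, we introduce a reduction that overcomes a basic obstacle. A low-rank score that correlates with the labels can typically be detected by spectral or semidefinite methods (compare Barak et al. 2018). We construct a score that determines the labels although each of its components is uncorrelated with them. The components are fair bets, and the stakes are chosen so that their sum almost always reaches a prescribed target.

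### 1.2. Literature Review

Bunea et al. (2012) and She (2017) obtained rates for joint variable and rank selection in the linear model. Law et al. (2021) analyzed rank-constrained trace regression without design conditions, using an estimator that is not known to be efficiently computable. For multinomial responses, Levy and Abramovich (2023) showed that convex penalties exploit low rank under design conditions when the class probabilities are bounded away from zero.

Many computational lower bounds in regression are driven by sparsity. Examples include Zhang et al. (2014) for the linear model and Baldin and Berthet (2018) for matrix logistic regression. Kelner et al. (2024) and Buhai et al. (2024) hid a sparse signal in a nearly vanishing linear form of the predictors, and our ties are a low-rank counterpart of that idea.

For rank alone, Hardt et al. (2014) proved conditional hardness of matrix completion when the output must itself have low rank. Barak and Moitra (2016) and Foster and Risteski (2019) related unrestricted prediction of third-order tensors to random parity equations. Diakonikolas et al. (2025) proved statistical query lower bounds for multiclass linear classification with added label noise. To our knowledge, no published result shows that a rank constraint is useless to efficient estimators in the correctly specified multinomial model.

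We borrow three general ideas. Turning a learner into a test for random constraints follows Daniely et al. (2013). The hybrid argument is standard in cryptography. Absorbing sparse errors into a low-rank secret, which we need for Theorem 3, is in the spirit of Jain et al. (2021).

### 1.3. Organization

Section 2 defines the risk and presents the reduction. Section 3 states the assumptions and the main results. Section 4 discusses what remains open. All proofs are in the appendix.

## 2. Method and Algorithm

### 2.1. Model and Risk

Let $X\in\mathbb R^{n\times p}$ be a fixed design with rows $x_i$. Let $C=(c_1,\dots,c_q)\in\mathbb R^{p\times q}$, with pivot $c_1=0$. The labels are independent, and label $i$ equals $k$ with probability

$$P^C_{ik}=\frac{\exp(c_k^\top x_i)}{\sum_{l=1}^q\exp(c_l^\top x_i)}.$$

Write $L(C)$ for the average negative log-likelihood, $\|C\|_{2,0}$ for the number of nonzero rows, and $\|\cdot\|_\infty$ for the largest absolute entry. The parameter space is given by

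$$\operatorname{rank}(C)\le r,\qquad \|C\|_{2,0}\le s,\qquad \|XC\|_\infty\le\Lambda. \tag{1}$$

An estimator maps the design and the labels to probability vectors $\hat P_1,\dots,\hat P_n$, which need not come from the model. Let $\mathsf H^2(P,Q)=\sum_k(\sqrt{P_k}-\sqrt{Q_k})^2$. The worst-case risk is

$$\mathcal R(\hat P)=\sup_{(X,C)\text{ satisfying (1)}}\ \mathbb E\,\frac1n\sum_{i=1}^n\mathsf H^2(\hat P_i,P^C_i).$$

Because $\mathsf H^2$ is at most the Kullback–Leibler divergence, our lower bounds also apply to the excess log loss.

In asymptotic statements $p\to\infty$, and each of $n$, $q$, $s\le p$, and the size $M$ below lies between two fixed positive powers of $p$. We then also assume

$$r\ge\log^3p,\qquad \Lambda\ge\log^3p. \tag{2}$$

An algorithm is *efficient* if it runs in randomized time polynomial in $p$, with the size parameters supplied to it. The *advantage* of a test is the absolute difference of its acceptance probabilities under two distributions. The distributions are *indistinguishable* if every efficient test has advantage $o(1/\log^2p)$. Real numbers carry polynomially many bits. Our arguments tolerate the resulting rounding, which we suppress.

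### 2.2. Betting Algorithm

#### 2.2.1. Tie Sources

The reduction starts from predictor vectors that look random but secretly give two specified classes the same score.

**Definition 1.** Let $h\in[4,q/2]$ be a power of two, $\mathcal A=\{1,\dots,h\}$, $\mathcal B=\{h+1,\dots,2h\}$, and $p_0=O(s/\log^3p)$. A *tie source of size $M$* consists of an efficiently samplable symmetric distribution $\nu$ on $\mathbb R^{p_0}$ and an efficient sampler. Given pairs $(a_i,b_i)\in\mathcal A\times\mathcal B$ for $i\le M$, the sampler returns a matrix $W=(w_1,\dots,w_{2h})$ of rank $O(1)$ and vectors $z_1,\dots,z_M\in\operatorname{supp}\nu$. With $F_i(x)=(w_{a_i}-w_{b_i})^\top x$, we require the following.

- **(T1)** Every output satisfies $|w_k^\top x|\le1/2$ for all $k$ and all $x\in\operatorname{supp}\nu$. It also satisfies $\mathbb E_{x\sim\nu}F_i(x)^2\ge\kappa$ for all $i$, where $\kappa>0$ is a constant.
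- **(T2)** For independent uniform pairs, $\max_i|F_i(z_i)|\le M^{-2}$ with probability $1-O(1/p)$.
- **(T3)** For independent uniform pairs, $(a_i,b_i,z_i)_{i\le M}$ is indistinguishable from the same list with the $z_i$ replaced by independent draws from $\nu$.

#### 2.2.2. From Ties to Prescribed Signs

Ties alone give nothing to predict. We need a score difference equal to an independent random sign $t_i$. Using $z_i$ leaves the difference essentially unchanged, whereas a fresh draw from $\nu$ changes it by a fair bet. By (T3), an efficient observer cannot tell which of the two was used. Algorithm 1 exploits this with a proportional version of the gambler's classical doubling system.

**Algorithm 1** (Betting Algorithm)

*Input:* a tie source of size $M$.

1. Let $B$ be the least power of two with $B\ge M\log p$, and let $T=\lceil192\kappa^{-1}\log B\rceil$. List the powers of two in $[1/(2B),B/4]$. Repeat this list $T$ times to obtain stakes $\lambda_1,\dots,\lambda_R$.
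2. Draw independent uniform pairs $(a_i,b_i)$ and signs $t_i$. Set the residuals $\Delta_i=t_i$.
3. In round $l=1,\dots,R$, run the sampler afresh on these pairs to obtain $W^l$, $z_i^l$, and $F_i^l$. For each $i$:
   - If $1/B<|\Delta_i|<B$ and $2\lambda_l\le|\Delta_i|<4\lambda_l$, then $i$ *bets*. Draw $x_i^l\sim\nu$ and replace $\Delta_i$ by $\Delta_i-\lambda_lF_i^l(x_i^l)$.
   - Otherwise set $x_i^l=z_i^l$.
4. Stack the blocks as $x_i=(x_i^1;\dots;x_i^R)$ and $W=(\lambda_1W^1;\dots;\lambda_RW^R)$.

*Output:* $(a_i,b_i,x_i,t_i)_{i\le M}$.

In the *null distribution* for this output, the pairs and signs are uniform, and the $x_i\sim\nu^{\otimes R}$ are independent of them and of each other. Put $\Gamma=\sum_l\lambda_l$ and $\epsilon=1/B+\Gamma/M^2$. Then

$$R=O(\log^2p),\qquad \Gamma=O(M\log^2p),\qquad \epsilon=O(M^{-1}\log^2p).$$

**Proposition 1.** *(a) The stacked matrix $W$ has rank $O(\log^2p)$, and $|w_k^\top x_i|\le\Gamma$ for all $i$ and $k$. With probability $1-o(1)$,*

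$$|(w_{a_i}-w_{b_i})^\top x_i-t_i|\le\epsilon\quad\text{for all } i\le M. \tag{3}$$

*(b) Every efficient test has advantage $o(1)$ between the output of Algorithm 1 and the null distribution.*

#### 2.2.3. From Signs to a Regression Problem

Let $J=\log_2h$. Let $\phi$ map each of $\mathcal A$ and $\mathcal B$ bijectively onto $\{\pm1\}^J$. Appending these codes to $x_i$ allows a low-rank model to concentrate on the two classes $a_i$ and $b_i$.

**Algorithm 2** (Test Built from an Estimator)

*Input:* $(a_i,b_i,x_i,t_i)_{i\le M}$ with $M\le n$, and an estimator.

1. Form $\tilde x_i=(x_i;\phi(a_i);\phi(b_i))$, padded to length $p$ with independent signs. Build an $n$-row design from $n_i\in\{\lfloor n/M\rfloor,\lceil n/M\rceil\}$ copies of each $\tilde x_i$.
2. Put $\theta=\sqrt{M/n}$. Let $Q_i^t$ give probability $1/(1+e^{-\theta t})$ to $a_i$ and the rest to $b_i$. Label the copies of $\tilde x_i$ independently from $Q_i^{t_i}$.
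3. Run the estimator. Choose $\hat t_i\in\{\pm1\}$ to minimize the sum of $\mathsf H^2(\hat P_j,Q_i^{\hat t_i})$ over the copies $j$ of $\tilde x_i$.

*Output:* accept if $\hat t_i\ne t_i$ for at most $M/10$ indices.

The choice of $\theta$ makes the copies of one row too few to reveal its sign reliably. An estimator can make the test accept only by sharing information across different rows.

**Proposition 2.** *Suppose that a tie source of size $M\le p^{-\eta}\min\{n,(n\Lambda^2)^{1/3}\}$ exists for a constant $\eta>0$. Then every efficient estimator satisfies $\liminf_{p\to\infty}(n/M)\,\mathcal R(\hat P)>0$. This holds even if $C$ is known to be supported on its first $s$ rows.*

## 3. Theoretical Properties

### 3.1. Preliminaries

We use two alternative hardness conditions. For the first, fix $d\ge2$ and a closed subgroup $G\subseteq O(d)$ that acts irreducibly on $\mathbb R^d$ and whose Haar measure can be sampled efficiently. Draw secret Haar elements $U_j,U'_j$ for $j\le N$ and $V_k$ for $k\le2h$. A *planted equation* consists of uniform indices $j,j'\le N$, $a\in\mathcal A$, and $b\in\mathcal B$, together with

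$$y=\xi\,U_jV_aU'_{j'}V_b. \tag{4}$$

The noise $\xi\in G$ is drawn independently for each equation.

**Condition 3.1** (Four-Variable Equations). *There are a group $G$ and efficiently samplable noise laws with $\|\xi-I\|_{\rm op}\le(Nh)^{-2}$ such that the following holds. If $N$ and $h$ lie between fixed positive powers of $p$ and $M\le(Nh)^{1-\delta}$ for a constant $\delta>0$, then $M$ planted equations are indistinguishable from $M$ equations with independent Haar right sides $y$.*

For the second condition, draw secret uniform vectors $u,u',v\in\{\pm1\}^N$. A planted equation consists of uniform indices $j,j',a\le N$ together with

$$y=\xi\,u_ju'_{j'}v_a,\qquad \Pr(\xi=-1)=1-\Pr(\xi=1)=N^{-\alpha}. \tag{5}$$

**Condition 3.2** (Sparse LPN with Exponent $\alpha>0$). *If $N$ lies between fixed positive powers of $p$ and $M\le N^{1+\alpha}$, then $M$ equations (5) are indistinguishable from $M$ equations with independent uniform signs $y$.*

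**Remark 1.** Condition 3.2 is the decisional three-sparse LPN assumption in tripartite form (Alekhnovich 2003, Applebaum et al. 2010, Dao et al. 2023). The tripartite form arises from the usual one by retaining the constant fraction of equations that have one variable in each third. The parameters of Applebaum et al. (2010), namely $N^{1.4}$ equations and noise $N^{-0.2}$, cover $\alpha=1/5$. We know of no efficient attack for any $\alpha<1/3$.

**Remark 2.** Condition 3.1 needs to hold for only one group.

- For $G=SO(2)$, Equation (4) is a noisy sum of four secret angles. This is a unit-coefficient version of sparse learning with errors. Jain et al. (2024) study the version with random nonzero coefficients, and we do not claim a reduction from it.
- For the icosahedral group $A_5\subset SO(3)$, one may take $\xi=I$. This group has no nontrivial abelian quotient on which to run Gaussian elimination.

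The condition is thus a variant of established assumptions rather than one taken verbatim from the literature. When $N=h$, its threshold is the familiar $N^{k/2}$ for constraints on $k=4$ variables, which is supported by sum-of-squares lower bounds (Kothari et al. 2017).

**Remark 3.** Small sets of equations (4) carry no information. Consider $k\le\min(N,h)$ of them. If no variable occurs exactly once, each of the four index lists takes at most $k/2$ values. The expected number of such sets is at most

$$\binom Mk\Big(\frac{ek}{2N}\Big)^k\Big(\frac{ek}{2h}\Big)^k\le\Big(\frac{6kM}{Nh}\Big)^k.$$

An equation containing a variable that occurs only once has a Haar right side independent of the others. Hence, with probability $1-o(1)$ over the indices, every set of at most $\min\{N,h,\sqrt{Nh/M}\}$ right sides is independent and Haar distributed.

### 3.2. Main Results

We begin with the statistical benchmark. Its proof is a standard covering argument.

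**Theorem 1** (Risk of the Model Solution). *Let $n\ge2$ and $\Lambda\ge1$. Let $\hat C$ minimize $L$ over (1) to within $1/n$. For an absolute constant $c$,*

$$\mathcal R(P^{\hat C})\le c\,\frac{r(s+q)\log(n\Lambda)+\log\binom ps}{n}.$$

The global optimum therefore gains the full benefit of the rank constraint. It needs no condition on the design, and its dependence on the size of the logits is only logarithmic. The next theorem is our main result.

**Theorem 2** (Risk of Efficient Estimators). *Assume (2) and Condition 3.1. For every $\delta>0$, every efficient estimator satisfies*

$$\mathcal R(\hat P)\ge p^{-\delta}\min\Big\{1,\ \frac{sq}{n},\ \Big(\frac\Lambda n\Big)^{2/3}\Big\}$$

*for all large $p$. This holds even if $C$ is known to be supported on its first $s$ rows.*

The third term can be dropped if $\Lambda\ge sq$ or if $n\ge(sq)^3$. In the latter case, polylogarithmic logits suffice.

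**Theorem 3** (Polynomial Gap from Sparse LPN). *Assume (2) and Condition 3.2. Then the conclusion of Theorem 2 holds with $sq$ replaced by $\min(s,q)^{1+\alpha}$.*

Take $s=p$ and $r=\min(p,q)$ in Theorem 1. The problem is then a convex program over the logits, and the risk is $O(pq\log(n\Lambda)/n)$. Because the risk never exceeds 2, Theorem 2 gives the following characterization.

**Corollary 1** (Polynomial-Time Rate). *Assume (2) and Condition 3.1. Let $s=p$ and $\Lambda\le p^{O(1)}$, and suppose that $\Lambda\ge pq$ or $n\ge(pq)^3$. Up to a factor $p^{\delta}$ for every $\delta>0$, the optimal risk among efficient estimators is $\min\{1,pq/n\}$. Maximum likelihood without the rank constraint attains it.*

The same phenomenon occurs for out-of-sample classification without noise. Call a distribution of $(x,y)$ *rank-$r$ separable* if some matrix of rank at most $r$ satisfies $c_y^\top x>c_k^\top x$ for all $k\ne y$, almost surely.

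**Corollary 2** (Noiseless Classification). *Let $r\ge\log^3p$ and $\delta>0$. Suppose that Condition 3.1 holds and $n\le(pq)^{1-\delta}$, or that Condition 3.2 holds and $n\le\min(p,q)^{1+\alpha-\delta}$. Consider any efficient learner that returns an efficiently computable classifier from $n$ independent examples. Its expected test error is at least $1/2-o(1)$ on some rank-$r$ separable distribution.*

For comparison, the predictions of a rank-$r$ classifier on $n$ points are determined by the signs of at most $nq^2$ quadratic polynomials in $r(p+q)$ variables. Counting sign patterns (Warren 1968) shows that any rank-$r$ classifier consistent with the data has error $O(r(p+q)\log(nq)/n)$. Linear programming without the rank constraint gives $O(pq\log(nq)/n)$.

**Remark 4.** Correlation among the predictors is not the cause of the hardness. Let $s=p$ and $M\ge p^{1+\eta}$. Under the null, for both tie sources in the appendix, the vectors $\tilde x_i$ are independent and have a diagonal second moment matrix. After that matrix is rescaled to the identity, each vector has squared norm $p$. The matrix Bernstein inequality then gives

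$$\|X^\top X/n-I\|_{\rm op}=O\big(\sqrt{p\log p/M}\big)$$

with probability $1-o(1)$. This event can be checked efficiently, so by Proposition 1(b) it also holds for the hard designs. Rescaling columns changes neither the attainable logits nor the rank. The hard designs therefore satisfy the eigenvalue and correlation conditions of Wen et al. (2023). They violate the balance condition that the same paper places on the class probabilities.

## 4. Discussion

Reduced-rank linear and multinomial regression have essentially the same parameter count, but under Condition 3.1 their polynomial-time risks are very different. In the multinomial model each observation is informative mainly about the classes that are nearly tied at it. The curvature of the likelihood is therefore not controlled by $X^\top X$. An efficient method can be guaranteed to gain from low rank only under further assumptions, such as balanced probabilities or regularity of the predictors near class boundaries.

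Our lower bounds are conditional and concern worst-case designs. They say nothing about Gaussian predictors or logits of constant size. Three questions remain open: whether the full gap follows from sparse LPN, whether the reduction can be carried out at constant rank, and what the exact efficient rate is when $n\Lambda^2<\min(n,pq)^3$.

## Appendix. Proofs

### A.1. Proof of Proposition 1

*Part (a).* The rank and score bounds follow from stacking and (T1).

Fix $i$. A bet in round $l$ multiplies $|\Delta_i|$ by $1-\zeta$, where $\zeta=\lambda_lF_i^l(x_i^l)/\Delta_i$. Condition on the earlier rounds and on $W^l$. By the symmetry of $\nu$, (T1), and the betting rule, $\zeta$ is symmetric, $|\zeta|\le1/2$, and $\mathbb E\zeta^2\ge\kappa/16$.

Thus $|\Delta_i|$ is a positive martingale started at 1. By the maximal inequality, it ever reaches $B$ with probability at most $1/B$.

Next, $\tfrac12(\sqrt{1+\zeta}+\sqrt{1-\zeta})\le1-\zeta^2/8$. If $S_i$ counts the bets made so far, it follows that

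$$|\Delta_i|^{1/2}(1-\kappa/128)^{-S_i}$$

is a supermartingale started at 1.

Suppose that $|\Delta_i|\in(1/B,B)$ at the end. A residual never changes after leaving this interval, so it was inside throughout. Every value in the interval has a matching stake in the list. Each of the $T$ passes through the list therefore contained a bet, and $S_i\ge T$. By Markov's inequality, this event has probability at most $B^{1/2}(1-\kappa/128)^T\le1/B$.

Hence all final residuals satisfy $|\Delta_i|\le1/B$, except with probability $2M/B=o(1)$. The event in (T2) holds in every round except with probability $O(R/p)=o(1)$. Finally,

$$(w_{a_i}-w_{b_i})^\top x_i=t_i-\Delta_i+\sum_{l:\ i\text{ does not bet}}\lambda_lF_i^l(z_i^l).$$

The last sum is at most $\Gamma/M^2$ in absolute value, which proves (3).

*Part (b).* Let $\mathcal H_l$ be the distribution obtained by running the first $l$ rounds and drawing all later blocks from $\nu$. Then $\mathcal H_0$ is the null and $\mathcal H_R$ is the output of Algorithm 1.

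Given a list $(a_i,b_i,z_i)_{i\le M}$ from either distribution in (T3), proceed as follows.

1. Choose $l$ uniformly from $\{1,\dots,R\}$ and draw the signs $t_i$.
2. Run rounds $1,\dots,l-1$ on the given pairs. These rounds determine which indices bet in round $l$.
3. In round $l$, give each betting index a fresh draw from $\nu$, and give every other index $i$ the vector $z_i$.
4. Draw all later blocks from $\nu$.

No residual is updated in or after round $l$, so the secret matrix behind the $z_i$ is never needed. The result has law $\mathcal H_l$ if the $z_i$ came from the sampler, and law $\mathcal H_{l-1}$ if they came from $\nu$.

By telescoping, a test with advantage $\beta$ between $\mathcal H_R$ and $\mathcal H_0$ yields a test with advantage $\beta/R$ in (T3). Thus $\beta=R\cdot o(1/\log^2p)=o(1)$. ∎

### A.2. Proof of Proposition 2

Suppose that an efficient estimator has $\mathcal R(\hat P)=o(\theta^2)$ along a subsequence. We show that Algorithm 2 has advantage $1-o(1)$ along it, which contradicts Proposition 1(b).

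*Step 1: The coefficient matrix.* Let the input come from Algorithm 1. Put $K=\theta\Gamma+\log(nq)$ and define

$$c_k=\begin{cases}(\theta w_k;\ K\phi(k);\ 0),&k\in\mathcal A,\\ (\theta w_k;\ 0;\ K\phi(k)),&k\in\mathcal B,\\ 0,&k>2h,\end{cases}\tag{6}$$

with zeros on the padding.

Distinct codes have inner product at most $J-2$, and $J\ge2$. At $\tilde x_i$, the classes $a_i$ and $b_i$ therefore have logits at least $KJ-\theta\Gamma$, whereas all other classes have logits at most $K(J-2)+\theta\Gamma$. The difference is $2\log(nq)$. The other classes thus have total probability at most $n^{-2}$.

Subtract $c_1$ from every column. This preserves the probabilities and increases neither the rank nor the row support. The resulting matrix $C$ has rank $O(\log^2p)$ and is supported on its first $Rp_0+2J=o(s)$ rows. Since $\theta M=(M^3/n)^{1/2}\le p^{-3\eta/2}\Lambda$,

$$\|XC\|_\infty\le2K(J+1)=O(\theta M\log^3p+\log^2p)=o(\Lambda).$$

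Hence $(X,C)$ satisfies (1) for large $p$.

*Step 2: The output of Algorithm 1 is accepted.* Condition on $X$, $W$, the pairs, and the signs, and suppose that (3) holds. Let $\bar P_i$ be the model distribution at $\tilde x_i$ conditioned on $\{a_i,b_i\}$. It is within $n^{-2}$ of the unconditioned distribution in total variation.

The log-odds of $\bar P_i$ and $Q_i^{t_i}$ differ by at most $\theta\epsilon$, so their Kullback–Leibler divergence is at most $\theta^2\epsilon^2/8$. By Pinsker's inequality, the total variation distance between the $n$ simulated labels and $n$ labels from the model is at most

$$1/n+\sqrt{M\epsilon^2/16}=o(1).$$

Also, each copy $j$ of $\tilde x_i$ satisfies $\mathsf H^2(P^C_j,Q_i^{t_i})\le4n^{-2}+\theta^2\epsilon^2/4=o(\theta^2)$. The assumed risk bound, Markov's inequality, and the triangle inequality now give

$$Z:=\frac1n\sum_{i\le M}\ \sum_{\text{copies } j\text{ of }\tilde x_i}\mathsf H^2(\hat P_j,Q_i^{t_i})=o(\theta^2)$$

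with probability $1-o(1)$.

Because $\theta\le1$, we have $\mathsf H^2(Q_i^{+1},Q_i^{-1})=2-2/\cosh(\theta/2)\ge2\theta^2/9$. If $\hat t_i\ne t_i$, the definition of $\hat t_i$ and the triangle inequality show that the $i$th inner sum is at least $n_i\theta^2/18$. Since $n_i\ge n/(2M)$, the fraction of wrong signs is at most $36Z/\theta^2=o(1)$. The test accepts with probability $1-o(1)$.

*Step 3: The null is rejected.* Under the null, the signs are independent of the design. Given the design, the labels, and the randomness of the estimator, they remain independent of each other.

Let $\pi_i$ be the smaller of the two posterior probabilities of $t_i$. The $\pi_i$ are independent, and $\mathbb E\pi_i$ is the Bayes error for testing $Q_i^{+1}$ against $Q_i^{-1}$ from $n_i$ labels. A Bayes error is at least one quarter of the squared Hellinger affinity. Using $n_i\theta^2\le2$,

$$\mathbb E\pi_i\ge\tfrac14\cosh(\theta/2)^{-2n_i}\ge\tfrac14e^{-n_i\theta^2/4}\ge\tfrac14e^{-1/2}>0.15.$$

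Chebyshev's inequality gives $\sum_i\pi_i\ge0.14M$ with probability $1-o(1)$. Conditionally, the events $\hat t_i\ne t_i$ are independent and have probabilities at least $\pi_i$. A second application of Chebyshev's inequality shows that more than $M/10$ of them occur with probability $1-o(1)$. ∎

### A.3. Proof of Theorem 2

**Lemma 1.** *Under Condition 3.1, a tie source of size $M$ exists whenever $M\le p^{-\eta}sq$ for a constant $\eta>0$.*

*Proof.* Let $N=\lfloor s/\log^3p\rfloor$, and let $h$ be the largest power of two not exceeding $q/2$. Then $M\le(Nh)^{1-\delta'}$ for some constant $\delta'>0$ and all large $p$.

Given the pairs, draw the secrets and generate one equation (4) for each pair. Let $e$ be a fixed unit vector in $\mathbb R^d$, and let $\mathbf e_j$ denote the standard basis of $\mathbb R^N$. With a fresh uniform sign $\sigma$, encode the equation as

$$z=\tfrac\sigma2\,(\mathbf e_j;\ \mathbf e_{j'}\otimes y^\top e)\in\mathbb R^{N(1+d)}.$$

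Let $\nu$ be the law of this vector when $y$ is Haar and independent of the indices. For $a\in\mathcal A$ and $b\in\mathcal B$, define

$$w_a=\big((e^\top U_jV_ae)_{j\le N};\ 0\big),\qquad w_b=\big(0;\ ((U'_{j}V_b)^\top e)_{j\le N}\big).$$

Within each of $\mathcal A$ and $\mathcal B$, the column $w_k$ is a fixed linear function of $V_k$. Hence $\operatorname{rank}W\le2d^2$. Moreover,

$$w_a^\top z=\tfrac\sigma2\,e^\top U_jV_ae,\qquad w_b^\top z=\tfrac\sigma2\,e^\top y\,(U'_{j'}V_b)^\top e.$$

Both are at most $1/2$ in absolute value. For Haar $y$, irreducibility implies that $y^\top e$ has mean zero and covariance $I/d$. This gives (T1) with $\kappa=1/(4d)$.

For a planted equation, $y(U'_{j'}V_b)^\top=\xi U_jV_a$. The two scores then differ by at most $\|\xi-I\|_{\rm op}\le M^{-2}$, which gives (T2). Property (T3) follows from Condition 3.1 because the encoding does not use the secrets. ∎

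To prove the theorem, we may assume that $\delta$ is small. Take

$$M=\big\lfloor p^{-\delta/2}\min\{n,\ sq,\ (n\Lambda^2)^{1/3}\}\big\rfloor,$$

which is at least a positive power of $p$. By Lemma 1 and Proposition 2, the risk is at least a constant multiple of $M/n$. This exceeds the stated bound for large $p$. ∎

### A.4. Proof of Theorem 3

A noisy equation (5) breaks its tie. We repair this by generating several independent systems and letting each class use one in which all of its equations are correct.

**Lemma 2.** *Under Condition 3.2, a tie source of size $M$ exists whenever $M\le p^{-\eta}\min(s,q)^{1+\alpha}$ for a constant $\eta>0$.*

*Proof.* Let $N=h$ be the largest power of two not exceeding $\min(s,q)/\log^3p$. For large $p$ we have $M/N\le\mu:=p^{-\eta/2}N^\alpha$. By decreasing $\eta$, we may assume that $\mu$ exceeds a positive power of $p$. Choose a constant $m$ such that $N(2p^{-\eta/2})^m\le1/p$ for large $p$.

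Given the pairs, generate $m$ independent systems (5), each with its own secrets. In every system, equation $i$ uses the index $a_i$. Encode an equation as

$$\tfrac\sigma4(\mathbf e_j;\ -y\,\mathbf e_{j'})\in\mathbb R^{2N},$$

with a fresh uniform sign $\sigma$. Let $z_i$ stack the $m$ encodings of equation $i$. Let $\nu$ be its law when all right sides are independent uniform signs.

For $a\in\mathcal A$, select the first system in which no equation with index $a$ is noisy, or the first system if there is none. Let $w_a$ equal $(u;\ v_au')$ in that block, using the secrets of that system, and zero in the other blocks. Put $w_b=0$ for $b\in\mathcal B$. Then $\operatorname{rank}W\le2m$, and the selected block gives

$$w_a^\top z=\tfrac\sigma4\,(u_j-y\,v_au'_{j'}).$$

This is at most $1/2$ in absolute value and has second moment $1/8$ under $\nu$, which proves (T1). It vanishes on every noiseless planted equation with index $a$.

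By the Chernoff bound, with probability $1-O(1/p)$ no class occurs in more than $2\mu$ pairs. Given such pairs, a system contains a noisy equation with index $a$ with probability at most $2\mu N^{-\alpha}=2p^{-\eta/2}$. These events are independent across systems. The choice of $m$ and a union bound over $a$ prove (T2).

For (T3), replace the $m$ systems by random ones, one at a time. At each step the other systems can be generated on the indices $a_i$ of the system being tested. Condition 3.2 bounds the advantage of each step by $o(1/\log^2p)$, and $m$ is constant. ∎

The theorem follows from Lemma 2 and Proposition 2, with $M$ chosen as in Section A.3 and $\min(s,q)^{1+\alpha}$ in place of $sq$. ∎

### A.5. Proof of Corollary 2

Set $s=p$. Use Lemma 1 with $M=\lfloor(pq)^{1-\delta/2}\rfloor$, or Lemma 2 with $M=\lfloor\min(p,q)^{1+\alpha-\delta/2}\rfloor$. In either case $n=o(M)$.

Label $\tilde x_i$ by $a_i$ if $t_i=1$ and by $b_i$ otherwise. Consider the uniform distribution on these $M$ labeled points. When (3) holds, the matrix (6) with $\theta=1$ shows that this distribution is rank-$r$ separable.

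Define a test that trains the learner on $n$ draws and accepts if one further draw is classified correctly. Under the null, the new index is absent from the training set with probability at least $1-n/M$. Its sign is then independent of the prediction, so the test accepts with probability at most $1/2+n/M$.

By Proposition 1(b), the test accepts the output of Algorithm 1 with probability at most $1/2+o(1)$. Since (3) holds with probability $1-o(1)$, some separable outcome has expected test error at least $1/2-o(1)$. ∎

### A.6. Proof of Theorem 1

We first cover the feasible logit matrices $\Theta=XC$. Fix a set of $s$ predictors, and let $\Phi$ be an orthonormal basis for the span of their columns in $X$. We can write $\Theta=\Phi UV^\top$, where $U$ has at most $\min(s,n)$ rows and at most $r$ orthonormal columns. Each row of $V$ has norm at most $\Lambda\sqrt n$.

Rounding the entries of $U$ and $V$ to multiples of $1/(3\Lambda n^3)$ changes each entry of $\Theta$ by at most $1/n$. There is thus a $1/n$-net $\mathcal N$ in $\|\cdot\|_\infty$ with

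$$\log|\mathcal N|\le\log\tbinom ps+c'\,r(s+q)\log(n\Lambda)$$

for an absolute constant $c'$.

Let $\Theta^*$ be the true logit matrix. Put $\ell(\Theta)=n\{L(\Theta)-L(\Theta^*)\}$ and $D(\Theta)=\sum_i\mathsf H^2(P_i^\Theta,P_i^{\Theta^*})$. For fixed $\Theta$,

$$\mathbb E\,e^{-\ell(\Theta)/2}=\prod_i\big\{1-\tfrac12\mathsf H^2(P_i^\Theta,P_i^{\Theta^*})\big\}\le e^{-D(\Theta)/2}.$$

Summing over the net and applying Jensen's inequality gives $\mathbb E\max_{\mathcal N}(D-\ell)\le2\log|\mathcal N|$.

Let $\Theta'$ be a net point within $1/n$ of $X\hat C$. Their log-probabilities differ by at most $2/n$. Therefore $\ell(\Theta')\le3$, and $\mathbb E D(\Theta')\le2\log|\mathcal N|+3$. Their squared Hellinger distance is also at most $2/n$ in each row. Hence $\mathbb E D(X\hat C)\le4\log|\mathcal N|+10$, and dividing by $n$ completes the proof. ∎
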